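# Periodic orbits in the unique fixed point phase of nearly antisymmetric elliptic Lotka–Volterra systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Lotka–Volterra system with $n$ species, unit growth rates and interaction matrix $A_n/\kappa$, where $A_n$ is a normalized Gaussian elliptic matrix with correlation $\rho$. Gueddari, Hachem and Najim study its equilibrium under the condition $\kappa>\sqrt{2(1+\rho)}$, which ensures global stability. Their limiting equations remain solvable down to $(1+\rho)/\sqrt2$, where the physics literature places the end of the unique fixed point phase.

We prove that global stability does not extend that far when $\rho$ is close to $-1$. There is an absolute constant $c>0$ such that, for fixed parameters with $\rho>-1$ and $(1+\rho)^{1/2+c}\le\kappa\le c\sqrt{1+\rho}$, the system almost surely has, for all large $n$, a periodic orbit of macroscopic amplitude. Some trajectory with positive, matrix-dependent initial condition converges to this orbit. Hence $\sqrt{1+\rho}$ is the exact order of the global stability threshold as $\rho\downarrow-1$.

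## 1. Introduction

Let $A_n$ be a normalized Gaussian elliptic matrix. Its entries are centered Gaussian variables, with variance $1/n$ off the diagonal and $(1+\rho)/n$ on it. The entries $A_{ij}$ and $A_{ji}$ have correlation $\rho$, and there is no other dependence. We study the Lotka–Volterra (LV) system
$$\frac{dx_i}{d\tau}=x_i\Big(1-x_i+\frac{(A_nx)_i}{\kappa}\Big),\qquad i\in[n].\tag{1}$$
It is *globally stable* if all solutions starting in $(0,\infty)^n$ converge to the same point.

### Two thresholds

Clenet, El Ferchichi and Najim [2, Prop. 2.3] proved that (1) is almost surely globally stable for large $n$ if $\kappa>\sqrt{2(1+\rho)}$. Their proof uses the Lyapunov criterion of Takeuchi and Adachi [3]. Gueddari, Hachem and Najim [1] analyze the equilibrium under this condition by Approximate Message Passing. They show that their fixed point equations are uniquely solvable for all $\kappa>(1+\rho)/\sqrt2$, and they note that stability is undecided between the two values.

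The smaller value is the threshold predicted by Bunin [4] and Galla [5]. The phase above it is commonly described as one in which every positive initial condition leads to the same fixed point; see for instance [6]. The ratio of the two thresholds diverges in the predator–prey limit $\rho\downarrow-1$. We show that in this limit the larger one has the right order for global stability.

### The mechanism

Through the response of the other species, a very abundant species feels a restoring force and behaves as a nonlinear oscillator. We select two groups of such oscillators that the antisymmetric part of $A_n$ locks in quadrature. For a suitable selection, the symmetric part supplies energy at a rate of order $\sqrt{1+\rho}$. Self-regulation removes energy at rate $\kappa$, and the frequency is tuned to balance the two.

The main difficulty is to satisfy the equation of *every* species. Gaussian tails give a positive fraction of the species an atypical field, for which the one-species problem may be degenerate. We repair these species in $O(\log\log n)$ stages. Each stage switches off a few oscillators so as to create a strong field of known shape on the exceptional species.

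### About the literature

Equilibria of (1) have been counted by the Kac–Rice method in [7, 8], and limit cycles are known for specially chosen matrices in low dimension [9]. We know of no earlier non-convergent positive trajectory for the Gaussian model above the Bunin–Galla threshold.

Several ideas used below come from elsewhere:

- Building periodic orbits from weakly coupled oscillators follows MacKay and Aubry [10].
- Conditioning a Gaussian matrix on adaptive linear observations is Bolthausen's argument [11].
- Adding noise to adaptive decisions, so that they depend little on any one row, comes from differential privacy [12]. Lemma 4.5(i) is the Gaussian composition bound of [13].
- The sign symmetry of Section 5.2 is used in ecology in [14].

### Outline of the article

Section 2 states the existence of periodic solutions for a conditioned elliptic matrix (Theorem 1). Section 3 gives the consequences for (1) (Theorem 2 and Corollary 3). Sections 4 and 5 contain the proofs. Two technical lemmas are proved in the appendices.

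### Main notations and definitions

We write $\varepsilon=1+\rho$ and denote by $Z$ a standard Gaussian variable. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-D})$ for every $D$. Subvectors and submatrices are written $x_I$ and $M_{IJ}$. The letter $C$ denotes absolute constants. Standard Gaussian estimates (concentration, and the Chevet and Hanson–Wright inequalities) can be found in [15].

## 2. Periodic solutions for conditioned elliptic matrices

### 2.1. Background

Let $\mathcal H^\sigma$ be the space of functions $U(t)=\Re\sum_{m\ge1}\hat U(m)e^{\mathrm imt}$ with norm $\|U\|_\sigma^2=\sum m^{2\sigma}|\hat U(m)|^2$. We fix $\alpha=13/4$, and a function norm without index is $\|\cdot\|_\alpha$. Vectors of functions carry the norm $(\sum_i\|V_i\|_\sigma^2)^{1/2}$. The time average of $U$ is $\langle U\rangle$.

For a frequency $\omega>0$, put $\mathcal I=(\omega\partial_t)^{-1}$ and $\mathcal N(u)=e^u/\langle e^u\rangle-1$. Given $X\in(0,\infty)^N$ and an $N\times N$ matrix $A$, consider the system
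$$V_i=X_i\,\mathcal I\mathcal N(u_i),\qquad u=(A-\kappa)V.\tag{2}$$
We write $v=\omega\dot V$. Up to scaling, $v$ will be the deviation of the abundances from equilibrium.

### 2.2. Assumptions

**(A1)** $\varepsilon>0$ and $\varepsilon^{1/2+c}\le\kappa\le c\sqrt\varepsilon$, where $c$ is a sufficiently small absolute constant.

**(A2)** $N\le n$ and $\max_iX_i\le(\log n)^{0.6}$. For some $\theta\in(0,6\kappa]$ and every interval $I\subset(0,\infty)$,
$$\big|n^{-1}\#\{i:X_i\in I\}-\mathbb P(Z+\theta\in I)\big|\le n^{-1/3}.$$

**(A3)** With $e=X/\|X\|$, the matrix $A$ is an $N\times N$ principal block of $A_n$ conditioned on $Ae=\kappa e-\theta\mathbf 1/\sqrt n$.

### 2.3. Main result

**Theorem 1.** *Assume (A1)–(A3). There is $c'=c'(\rho,\kappa)>0$ such that w.o.p., uniformly in $X$ and $\theta$, system (2) has a solution for some $\omega>0$ with $\min_t\|v(t)\|\ge c'\sqrt n$.*

The proof is given in Section 4.

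## 3. Application to theoretical ecology: the order of the global stability threshold

An equilibrium $x^\star\ge0$ of (1) is *saturated* if no extinct species has a positive growth rate there. Equivalently, $x^\star=z_+$, where
$$z=\mathbf 1+A_nz_+/\kappa.\tag{3}$$

**Theorem 2.** *Let $\rho$ and $\kappa$ be fixed and satisfy (A1). There is $c''=c''(\rho,\kappa)>0$ such that the following hold w.o.p., hence almost surely for all large $n$.*

1. *System (1) has a saturated equilibrium.*
2. *For every saturated equilibrium $x^\star$, there is a periodic solution $x^{\rm per}$ with the same support and with time average $x^\star$, such that $\min_\tau\|x^{\rm per}(\tau)-x^\star\|\ge c''\sqrt n$.*
3. *Some solution with $x(0)\in(0,\infty)^n$ satisfies $x(\tau)-x^{\rm per}(\tau)\to0$. In particular, (1) is not globally stable.*

The proof is given in Section 5.

Let $\kappa_{\rm gs}(\rho)$ be the infimum of the numbers $\kappa_0$ such that, for every $\kappa>\kappa_0$, system (1) is globally stable with probability tending to one. Theorem 2 and the result of [2] quoted above give the following.

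**Corollary 3.** *If $0<1+\rho\le c^{1/c}$, then $c\sqrt{1+\rho}\le\kappa_{\rm gs}(\rho)\le\sqrt{2(1+\rho)}$.*

**Remark 3.1.** The ratio of $\kappa_{\rm gs}(\rho)$ to the Bunin–Galla threshold tends to infinity as $\rho\downarrow-1$. Near $\rho=-1$, no argument can improve the global stability condition used in [1] by more than a constant factor.

**Remark 3.2.** The initial condition in Theorem 2 depends on $A_n$, so the theorem is compatible with mean-field predictions for independent initial conditions. We do not claim that the orbit attracts an open set. We prove nothing for $\rho$ far from $-1$, and the constant $c$ given by the proof is very small.

## 4. Proof of Theorem 1

### 4.1. Notations and some preparation

Define $\eta$ and $L$ by $\kappa=\eta^2\sqrt\varepsilon$ and $\eta=e^{-L^2/2}$. We choose, in this order, small constants $c_0\gg c_1$ and $c_2$, a large constant $\Theta$, and finally $c$. The constants $C$ do not depend on these choices. By (A1), $\eta$ is as small as we wish and $\varepsilon\le\eta^{2/c}$. An $o(1)$ in an exponent refers to $\eta\to0$. We take $n$ large and call the indices in $[N]$ *sites*.

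Let $K$ and $G$ be independent antisymmetric and symmetric GOE matrices of size $N$, with off-diagonal variance $1/n$. Put $\tilde A=\sqrt{1-\varepsilon/2}\,K+\sqrt{\varepsilon/2}\,G$ and $\Pi=1-ee^\top$. By Gaussian regression we may take
$$A=\tilde A+ge^\top+\rho\,eg^\top\Pi,\qquad g=\kappa e-\theta\mathbf 1/\sqrt n-\tilde Ae.\tag{4}$$
W.o.p. we have $\|K\|,\|G\|\le3$ and $\|A-\Pi K\Pi\|\le C\sqrt\varepsilon$, and all entries of $K,G,g$ are at most $n^{-1/2}\log n$ in absolute value. Moreover, for $p\ge n^{-1/2}$,
$$\|\tilde A_{EE}\|+\|e_E\|+\|g_E\|\le Cp^{1/4}\quad\text{whenever }|E|\le pn.\tag{5}$$

**The Onsager operator.** Let $B=\{i:X_i\le0.99L\}$, $T=B^c$ and $\bar X=n^{-1}\sum_BX_i$. Viewing $X$ as a diagonal matrix on $B$, put $Q=X^{1/2}K_{BB}X^{1/2}$. For $\omega^2\ge0.999L\bar X$, define $\mathcal L(\omega)$ by
$$\frac{\omega^2}{\mathcal L(\omega)}=\frac1n\,\mathbb E\operatorname{tr}X\big(1-\omega^{-2}\min(Q^\top Q,\,0.993L\bar X)\big)^{-1}.$$
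The right side decreases with $\omega$. It equals $\bar X(1+O(1/L))$, because $\mathbb E\operatorname{tr}XQ^\top Q=O(n)$. Let $\mathcal L(\omega_0)=L$, and restrict the frequency to the interval
$$\Omega=\{\omega:|\mathcal L(\omega)/L-1|\le\eta^{0.34}\}.$$
Thus $\omega\asymp\sqrt L$. Let $\chi$ be the Fourier multiplier with symbol $\hat\chi(m)=-\mathrm im\omega/\mathcal L(m\omega)$. It satisfies $\|\chi\|_{\sigma\to\sigma+1}\le1$. The *detuning* of site $i$ is $\Delta_i=1-X_i/\mathcal L(\omega)$.

**Scales.** Put
$$\Lambda_0=\eta^{-1},\qquad f_\ell=\Lambda_\ell^{-\Theta},\qquad\Lambda_{\ell+1}=f_\ell^{-20},\qquad H_0=\eta^{-c_2},\qquad H_\ell=\Lambda_\ell\ \ (\ell\ge1).$$
Let $\ell_*$ be the last index with $f_{\ell_*}\ge n^{-1/100}$. Then $H_{\ell_*-1}$ exceeds a fixed positive power of $n$.

### 4.2. Selection of the oscillators

Define
$$R=\{i:|X_i/L-1|\le2\eta^{0.34}\},\qquad E_0=\{i:2L<X_i\le(\log H_0)^{0.9}\},$$
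$$\mathcal P=\{i:0\le X_i-L(1+\eta^{0.04})\le\eta^{0.04}\}.$$
Fix $\mathcal P_2\subset\mathcal P$ with $\lfloor|\mathcal P|/2\rfloor$ elements, and set
$$s^2=\mathbb P(Z\ge L/5)\frac{|\mathcal P_2|}n,\qquad\mu=\frac{sL}{5\sqrt2},\qquad b=\frac{\sqrt{12}\,\eta^{0.02}L}{\omega_0},\qquad h=\mu b.$$
Fix also $\mathcal P_1\subset\mathcal P\setminus\mathcal P_2$ with $\lfloor2s^2n\rfloor$ elements. Up to factors $\eta^{o(1)}$, (A2) gives
$$\frac{|T|}n\approx\eta^{0.9801},\quad\frac{|\mathcal P|}n\approx\eta^{1.04},\quad\frac{|R|}n\approx\eta^{1.34},\quad\frac{|E_0|}n\approx\eta^4,\quad s\approx\eta^{0.54},\quad h\approx\eta^{0.56}.$$
Let $\Psi(x)$ be the positive root of $(x+\Psi^2/12)\Psi=1$; it is strictly decreasing in $x$. Put
$$b_R(\omega)=\frac{L\eta^{0.17}}{n\omega_0}\sum_{i\in R}\Psi(\eta^{-0.34}\Delta_i),\qquad\beta=\frac{\sqrt\pi\,\eta^2b}{b_R(\omega_0)}=\eta^{0.51+o(1)}.$$

To *observe* a statistic $\mathsf s_j$ at site $j$ means to read $y_j=\mathsf s_j+\zeta_j$, where $\zeta_j$ is a fresh standard Gaussian noise. The selection has three steps.

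1. Observe $\beta(G\mathbf 1_R)_j$ on $\mathcal P_1$, and put $P_1^\circ=\{j:y_j>0\}$.
2. Let $d=\mathbf 1_{P_1^\circ}+h^{-1}(\eta^{0.51}\mathbf 1_R+H_0\mathbf 1_{E_0})$. Observe $(Kd)_j/s$ on $\mathcal P_2$, and put $P_2^\circ=\{j:y_j\ge2\mu/s\}$.
3. On $P^\circ=P_1^\circ\cup P_2^\circ$, observe the two statistics $\frac{\sqrt L}s(K\mathbf 1_{P_1^\circ},K\mathbf 1_{P_2^\circ})_j$. Their nominal values are $\frac{\sqrt L}s(0,-\mu)$ on $P_1^\circ$ and $\frac{\sqrt L}s(\mu,0)$ on $P_2^\circ$. Keep $j$ if both readings are within $L$ of these values.

Denote the retained sets by $P_1$ and $P_2$, and put $P=P_1\cup P_2$.

W.o.p. $\|d\|^2=s^2n(1+O(\eta^{0.15}))$. The pairs $(y_j,\zeta_j)$ of Step 2 are conditionally i.i.d. Gaussian, so w.o.p.
$$|P_1^\circ|,|P_2^\circ|=s^2n(1+O(1/L)),\qquad\sum_{j\in P_2^\circ}\big[(\zeta_j-\mu/s)^2+(y_j-2\mu/s)^2\big]\le Cs^2n.\tag{6}$$
Here and below we also assume, as holds w.o.p., that each round of noises has mean square at most $2$ and absolute maximum at most $\log n$. The intended coupling and motion are
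$$K^\circ=\frac\mu{s^2n}\big(\mathbf 1_{P_2^\circ}\mathbf 1_{P_1^\circ}^\top-\mathbf 1_{P_1^\circ}\mathbf 1_{P_2^\circ}^\top\big),\qquad V^\circ=b\sin t\;\mathbf 1_{P_1^\circ}-b\cos t\;\mathbf 1_{P_2^\circ}.$$

**Lemma 4.1.** *W.o.p., $|P^\circ\setminus P|\le Cs^2n/L$, and the following holds for all $\omega\in\Omega$, $m\ge1$ and $\mathcal Z\subset[N]$ with $|\mathcal Z|\le\eta^{1.1}n$. Put $B'=B\setminus\mathcal Z$, $T'=T\cup\mathcal Z$, $P'=P^\circ\cup\mathcal Z$ and*
$$\mathcal R=(\mathrm im\omega X^{-1}-A_{B'B'})^{-1},\qquad\mathcal E=A_{T'T'}+A_{T'B'}\mathcal RA_{B'T'}+\hat\chi(m).$$
*Then $\|X^{1/2}A_{BB}X^{1/2}\|\le0.998\,\omega$, and*
$$\|\mathcal R\|\le C\sqrt L,\qquad\|\mathcal RA_{B'T'}\|\le CL^{-1/2},\qquad\|\mathcal E\|\le\eta^{0.48},\qquad\|(\mathcal E-K^\circ)_{P'P'}\|\le Cs.$$

The proof is deferred to Appendix A.

### 4.3. A modified system

Each site receives a *type*. The type determines an operator $\chi_i$, a reference field $U_i^*$ and a radius $\varrho_i$.

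| Type | Allowed for | $\chi_i$ | $U_i^*$ | $\varrho_i$ |
|---|---|---|---|---|
| bulk | $B$ | $0$ | $0$ | $\eta^{0.55}$ |
| quiet | $i\in T\setminus R$, $X_i\le2L$ | $\chi$ | $0$ | $\eta^{0.55}$ |
| locked | $P_1$ | $\chi$ | $h\cos t$ | $c_1h$ |
| locked | $P_2$ | $\chi$ | $h\sin t$ | $c_1h$ |
| locked | $R$ | $\chi$ | $\eta^{0.51}\cos t$ | $c_1\eta^{0.51}$ |
| pinned at level $\ell$ | $X_i\le(\log H_\ell)^{0.9}$ | $\kappa$ | $H_\ell\cos t$ | $c_0H_\ell$ |

A site may also be *absent*, in which case $\chi_i=0$ and the map $F_i$ below is $0$. Let $\mathsf p$ be the orthogonal projection onto $\mathbb R\cos t$.

**Lemma 4.2.** *For each type in the table and each $\omega\in\Omega$, there is a map $F_i:\mathcal H^\alpha\to\mathcal H^\alpha$ with relatively compact range and the following properties. Here $D$ is any derivative of $F_i$, and unmarked operator norms are taken on any $\mathcal H^\sigma$ with $1\le\sigma\le\alpha$.*

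- *(a) If $\|U-U_i^*\|\le\varrho_i$, then $V=F_i(U)$ satisfies $V=X_i\mathcal I\mathcal N(U-\chi_iV)$.*
- *(b) Let $\Lambda=H_\ell$ for a site pinned at level $\ell$, and $\Lambda=1/\eta$ otherwise. Then $\|F_i\|\le\Lambda^C$, and $\|D\|_{\sigma\to\sigma+1}\le\Lambda^C$ for $1\le\sigma\le\alpha-1$. Both $F_i$ and $D:\mathcal H^{\alpha-1}\to\mathcal H^\alpha$ are $\Lambda^C$-Lipschitz in $(U,\omega)$.*
- *(c) For bulk sites, $F_i(0)=0$ and $\|D\|\le1.001X_i/\omega$, so that $\|\chi\|\|D\|\le0.995$. Where $\|U\|\le1$, we have $\|D-X_i\mathcal I\|\le\eta^{0.545}$.*
- *(d) For quiet sites and locked sites of $R$, $\|F_i\|\le\eta^{0.16}$ and $\|D\|\le\eta^{-0.35}$. For the latter, $F_i=\frac L{\omega_0}\eta^{0.17}\Psi(\eta^{-0.34}\Delta_i)(\sin t+O(c_1))$.*
- *(e) For locked sites of $P$, $\|F_i-V_i^\circ\|\le Cc_1b$, $\|F_i(U_i^*)-V_i^\circ\|\le Cb/L$ and $\|D\|\le C/\mu$. On $P_1$ we also have $\|(1-\mathsf p)D\|\le Cc_1/\mu$.*
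- *(f) For sites pinned at level $\ell$, $\|D\|_{2\to1}\le H_\ell^{-1/5}$ and $\|F_i\|_{\alpha-1}\le H_\ell^{0.9}$.*

The proof is deferred to Appendix B.

In the *configuration of level $0$*, the sites of $B$ are bulk, those of $P\cup R$ are locked, and those of $E_0$ are pinned at level $0$. The other sites are quiet if $X_i\le2L$, and absent otherwise. A *configuration of level $\ell$* is obtained from it by making some sites of $P_2$ quiet and by pinning at most $f_j^{10}n$ sites at each level $1\le j\le\ell$.

We break the invariance under time translation with the operator $\Phi=\frac\mu{s^2n}\mathbf 1_{P_2^\circ}\mathbf 1_{P_1^\circ}^\top\mathsf p$. The modified system is
$$V_i=F_i(U_i),\qquad U=MV,\qquad M=A-\kappa-\Phi+\operatorname{diag}(\chi_i).\tag{7}$$
Call $D=\operatorname{diag}(D_i)$ *admissible* if each $D_i$ is zero or an average of derivatives of $F_i$, and if $\|D_i-X_i\mathcal I\|\le\eta^{0.545}$ for all but $\eta^{1.105}n$ bulk sites.

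**Proposition 4.3.** *On the events above, the following hold for all $\omega\in\Omega$, all configurations of level $\ell\le\ell_*$ and all admissible $D$.*

1. *The equation $W=D(MW+\phi)$ has a unique solution, and $\|W\|_{\sigma+1}\le\Lambda_\ell^C\|\phi\|_\sigma$ for $1\le\sigma\le\alpha-1$.*
2. *If $\ell=0$ and $W_j=D_j(MW)_j$ for all $j\ne i$, then $\|((A-\Phi)W)_i+\chi W_i\|\le Cs\|W_i\|$.*
3. *System (7) has a unique solution $V$, and $\|V\|\le\eta^{0.555}\sqrt n$. If $\|\tilde V\|\le2\eta^{0.555}\sqrt n$, then $\|\tilde V-V\|\le\Lambda_\ell^C\|\tilde V-F(M\tilde V)\|$.*
4. *If $\ell=0$, then $\|V-V^\circ\|\le Csb\sqrt{n/L}$.*

*Proof.* Suppose first that $D$ vanishes on the sites pinned at positive levels. Let $W=D(MW+\phi)$ hold except possibly at one site $i$, where $W_i=w$. Let $\mathcal Z$ consist of those pinned sites, the exceptional bulk sites and $i$. We work in any $\mathcal H^\sigma$ with $1\le\sigma\le\alpha$.

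Solving the equations on $B'$ with Lemma 4.1 gives
$$W_{B'}=\mathcal RA_{B'T'}W_{T'}+O(s\|W_{T'}\|+L^3\|\phi\|).\tag{8}$$
Hence $Y=((A-\Phi+\chi)W)_{T'}$ satisfies
$$Y=(\mathcal E-\Phi)W_{T'}+O(s\|W_{T'}\|+L^3\|\phi\|).\tag{9}$$

In this proof, $P_1$ and $P_2$ denote the sites of these sets that are still locked. For $j\in T'\setminus(P\cup\{i\})$ we claim that $\|W_j\|\le2\eta^{-0.35}\|Y_j+\phi_j\|$. This follows from (c) and (d) unless $j\in E_0$. In that case $W_j=D_j(Y_j+\phi_j-\chi W_j)$, and $D_j\chi$ is a contraction of $\mathcal H^1$ by (f). Bootstrapping with (b) gives the bound with the factor $H_0^C$, which suffices when $c_2$ is small.

The restriction of $W$ to these sites therefore has norm at most $\eta^{0.12}\|W_{T'}\|+\eta^{-1}\|\phi\|$. Since $\eta^{0.48+0.12}\ll s$, we obtain
$$Y=(K^\circ-\Phi)W_P+O(\mu e_*)\ \text{ on }P',\qquad e_*=\|W_{T'}\|/L+\eta^{-2}\|\phi\|.\tag{10}$$
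Now (e) yields
$$\|W_{P_1}\|\le C\|W_{P_2}\|+Ce_*,\qquad\|W_{P_2}\|\le C\|(1-\mathsf p)W_{P_1}\|+Ce_*\le Cc_1\|W_{P_2}\|+Ce_*.\tag{11}$$
Thus $\|W_P\|\le Ce_*$, and $\|W\|\le C\|w\|+\eta^{-3}\|\phi\|$. Together with (10) and (b), this proves statement 2 and the bound in statement 1 at level $0$.

Assume the bound at level $\ell-1$, and let $E$ be the set of sites pinned at level $\ell$. Treating $W_E$ as a source gives $\|W_{E^c}\|_2\le\Lambda_{\ell-1}^C(\|W_E\|_1+\|\phi\|_1)$. By (5), $\|M_{EE}\|\le f_\ell$. So (f) and (b) give
$$\|W_E\|_1\le CH_\ell^{-1/5}\|W_{E^c}\|_2+H_\ell^C\big(f_\ell\|W_E\|_1+\|\phi\|_1\big).$$
For large $\Theta$, the terms in $W_E$ on the right can be absorbed. At most three applications of (b) then give the bound at level $\ell$, with an exponent independent of $\ell$. Existence follows from the Fredholm alternative.

For statement 3, Schauder's theorem gives a solution. By Lemma 4.2, the non-bulk part of any solution has norm at most $Csb\sqrt n$. The non-bulk sites outside $P$ contribute at most $\eta^{0.64}\sqrt n$ to this. By (c) and the first norm bound of Lemma 4.1, the bulk equations contract the norm $\|X^{-1/2}\cdot\|$ by a factor $0.9991$. Hence $\|V\|\le Csb\sqrt{Ln}\le\eta^{0.555}\sqrt n$.

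Consequently, at most $C\eta^{1.11}n$ coordinates of $MV$ or $M\tilde V$ have norm larger than $1$. The averaged derivative between these two points is thus admissible, and statement 1 completes the proof of statement 3.

For statement 4, apply (8) and (9) to $V$, using $F_j(0)=0$ in the bulk. The bulk part has norm at most $Csb\sqrt{n/L}$. On $P$ we get $U-U^*=(K^\circ-\Phi)(V-V^\circ)_P+O(s^2b\sqrt n)$. By (e), $(V-V^\circ)_P$ satisfies (11) with $e_*=sb\sqrt n/L$. Finally, $|P^\circ\setminus P|\le Cs^2n/L$. ∎

### 4.4. Repairing the exceptional sites

For $\ell<\ell_*$, let $\Omega_\ell\subset\Omega$ be a grid of mesh $\sqrt{f_{\ell+1}}$. Let $\Omega_{\ell_*}$ have mesh $n^{-2}$. Stage $0$ uses the configuration of level $0$. For a site that is not absent at stage $\ell$, put
$$\mathrm{dev}_i^\ell=\max_{\omega\in\Omega_\ell}\|U_i-U_i^*\|/\varrho_i.$$
We pass from stage $\ell-1$ to stage $\ell\le\ell_*$ as follows.

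- **Flag.** Observe $H_{\ell-1}\mathrm{dev}_j^{\ell-1}$, and flag $j$ if $y_j>(1-2^{-\ell})H_{\ell-1}$.
- **Pin.** Let $E_\ell$ consist of the flagged sites and the absent sites with $X_j\le(\log H_\ell)^{0.9}$. Stop if $|E_\ell|>f_\ell^{10}n$. Otherwise stage $\ell$ is *reached*, and we pin $E_\ell$ at level $\ell$.
- **Control.** Let $\Gamma_\ell$ be the first $\lfloor f_\ell n\rfloor$ locked sites of $P_2$ not used in an earlier control. Put $\varsigma_\ell=bf_\ell/(\sqrt{2\pi}H_\ell)\ge f_\ell^{3/2}$. Observe $(K\mathbf 1_{E_\ell})_j/\varsigma_\ell$ on $\Gamma_\ell$, and make $j$ quiet if $y_j\le0$.

The control statistics have mean square at most $Cf_\ell^9/\varsigma_\ell^2\le f_\ell$. Since the noises are fresh, w.o.p.
$$\sum_{j\in\Gamma_\ell}\zeta_j\mathbf 1_{\{y_j\le0\}}=-\frac{f_\ell n}{\sqrt{2\pi}}(1+O(c_1)).\tag{12}$$
For $\omega\in\Omega_\ell$, let $\omega'$ be a nearest point of $\Omega_{\ell-1}$. From now on, a prime denotes the value at stage $\ell-1$ and frequency $\omega'$. At most $2f_\ell n$ sites change type, so Proposition 4.3(3) gives
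$$\|V-V'\|\le\Lambda_\ell^C\sqrt{f_\ell n}.\tag{13}$$
The same bound holds between consecutive stages at a common frequency.

**Proposition 4.4.** *W.o.p. stage $\ell_*$ is reached. At this stage no site is absent, and $\|U_i-U_i^*\|\le\varrho_i$ for all $i$ and all $\omega\in\Omega$.*

The next two subsections prove this proposition.

### 4.5. A cavity argument for adaptive choices

Let $k=\lceil\log^2n\rceil$, and fix a set $S$ of at most $k$ sites. Let $M^S$ be the operator on $S^c$ obtained from (4) and (7) by setting to zero the rows and columns of $K$ and $G$ indexed by $S$. Then $\|M^S-M_{S^cS^c}\|\le n^{-0.49}$, so the estimates of Proposition 4.3(1) and (3) persist.

Let $V^S$ solve $V^S=F(M^SV^S)$, extended by zero on $S$, and put $U^S=M^SV^S$. Off the good events, we set any solution that is not unique to zero. The equations for $V_{S^c}$ and $V^S$ differ by the field $\phi=M_{S^cS}V_S+(M_{S^cS^c}-M^S)V^S$. By (4),
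$$\phi=\tilde A_{S^cS}w-\rho\,e_{S^c}\sum_{i\in S}e_i\tilde A_{S^ci}^\top(\Pi V^S)_{S^c}+O(n^{-0.45}),\qquad w_i=V_i-e_i\,e^\top V^S.\tag{14}$$
In particular,
$$\|V-V^S\|+\|U_{S^c}-U^S\|\le\Lambda_\ell^C\sqrt{|S|}\,(1+\max_SX_i).\tag{15}$$

Up to stage $\ell$, each site undergoes at most $2\ell+2$ binary decisions. Prescribe their outcomes for the sites of $S$. Let $\mathbb P_S$ be the resulting law of the matrices and of the observations outside $S$, up to the control of stage $\ell$. The true probability of an event in these variables, intersected with the prescribed outcomes, is at most its $\mathbb P_S$-probability. We shall sum over the at most $2^{(2\ell+2)|S|}$ prescriptions.

The *cavity version* of a statistic is computed with the rows and columns in $S$ set to zero, and with $U^S$ in place of $U$. Let $\mathbb Q^{\rm all}$ be the law obtained by using cavity versions for all statistics. Let $\mathbb Q^{\rm flag}$ use them for the flags only. The other observations are *linear*: their statistic is $(Ka)_j$ or $(Ga)_j$ for a vector $a$ determined by the past.

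Let $\mathcal F$ be generated by the observations outside $S$ and by $K_{S^cS^c}$ and $G_{S^cS^c}$. The vector $V^S$ is $\mathcal F$-measurable.

**Lemma 4.5.** *(i) Let $\mathbb Q$ be either of these two laws. If the squared changes of the replaced statistics sum to at most $\mathsf D$ on an event $\mathcal B$, then*
$$\mathbb P_S(\mathcal B)\le e^{\mathsf D/2}\,\mathbb Q(\mathcal B)^{1/2}.$$

*(ii) Under $\mathbb Q^{\rm all}$, the entries $(K_{ij},G_{ij})_{i\in S,j\notin S}$ have their original law and are independent of $\mathcal F$. Under $\mathbb Q^{\rm flag}$ and given $\mathcal F$, they are Gaussian with covariance at most $I/n$. On the good events, the conditional mean of $K_{ij}$ equals*
$$-\frac1n\sum a_i\zeta_j+O(n^{-1.4}),\tag{16}$$
*where the sum runs over the $K$-observations at $j$. The same holds for $G$ with the opposite sign.*

*Proof.* (i) Given the matrices, the density of $\mathbb P_S$ with respect to $\mathbb Q$ is $\mathcal D=\exp\sum(\delta\zeta-\delta^2/2)$. Here the $\delta$'s are the predictable changes of the statistics, and the $\zeta$'s are the $\mathbb Q$-noises. The variable $\mathcal D^2e^{-\sum\delta^2}$ has $\mathbb Q$-mean one. Apply the Cauchy–Schwarz inequality.

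(ii) Under $\mathbb Q^{\rm all}$, no observation involves these entries. Under $\mathbb Q^{\rm flag}$, the vector $K_{jS}$ enters only through at most four readings $\mathsf BK_{jS}+\zeta$, where $\mathsf B$ is $\mathcal F$-measurable with entries at most $n^{0.015}$. Its posterior is therefore Gaussian, with reduced covariance and with mean
$$n^{-1}\mathsf B^\top(1+\mathsf B\mathsf B^\top/n)^{-1}(\mathsf BK_{jS}+\zeta).$$
This gives (16), since $K_{ij}=-K_{ji}$. The argument for $G$ is the same. ∎

By (15), on the good events and when stage $\ell$ is reached, we may take
$$\mathsf D^{\rm all}=n^{1/20},\qquad\mathsf D^{\rm flag}=|S|\,(1+\max_SX_i)^2\,\Lambda_\ell^Cf_\ell^{-1/2}.\tag{17}$$
At stage $0$ we may take $\mathsf D^{\rm flag}=0$.

With $D=DF(U^S)$ and $J=(1-DM_{S^cS^c})^{-1}D$, define for $i\in S$
$$\xi_i=\sum_{j\notin S}\tilde A_{ij}(\Pi V^S)_j,\qquad\Xi_i=M_{iS^c}JM_{S^ci},$$
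$$\mathfrak r_i=\big((Ae)_i-e_i\Xi_i\big)e^\top V^S+\rho\,e_i\,g^\top\Pi V^S-(\Phi V^S)_i.$$

**Lemma 4.6.** *W.o.p., for all reached stages $\ell$, all $|S|\le k$, all $i\in S$ and all $\omega\in\Omega_\ell$,*
$$U_i=\xi_i+(\Xi_i+\chi_i-\kappa)V_i+\mathfrak r_i+O(n^{-1/3}),\tag{18}$$
$$\|\Xi_i-\Xi_i'\|_{\alpha-1\to\alpha}\le\Lambda_\ell^C\sqrt{f_\ell}\qquad(\ell\ge1),\tag{19}$$
$$\|\Xi_i\|_{\alpha-1\to\alpha}\le\eta^{-C},\qquad\|\Xi_i+\chi\|_{\alpha\to\alpha}\le Cs.\tag{20}$$

*Proof.* Write $\Lambda=\Lambda_\ell$. Define $J^S$ like $J$, with $M^S$ in place of $M_{S^cS^c}$. Replacing $J$ by $J^S$, or $M_{S^ci}$ and $M_{iS^c}$ by the corresponding parts of $\tilde A$, costs $O(n^{-0.45})$. Put
$$\mathsf W^i=J^S\tilde A_{S^ci},\qquad\mathsf Y^i=M^S\mathsf W^i+\tilde A_{S^ci}.$$
The operator $J^S$ gains one derivative, and the embeddings $\mathcal H^{\sigma+1}\subset\mathcal H^\sigma$ are Hilbert–Schmidt. This has two consequences.

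- Each row of $M^SJ^S$ is Hilbert–Schmidt from $(\mathcal H^{\alpha-1})^{S^c}$ to $\mathcal H^{\alpha-1}$, with norm at most $\Lambda^C$. Under $\mathbb Q^{\rm all}$, it follows that $\mathbb E[\|\mathsf Y_j^i\|_{\alpha-1\to\alpha-1}^2\mid\mathcal F]\le\Lambda^C/n$.
- For a real vector $a$, the map $w\mapsto J^S(aw)$ has Hilbert–Schmidt norm at most $\Lambda^C\|a\|$, both on $\mathcal H^{\alpha-1}$ and on $\mathcal H^\alpha$.

We apply Gaussian concentration. Outside an event of $\mathbb Q^{\rm all}$-probability $e^{-n^{1/10}}$, the quantities
$$\max_j\|\mathsf Y_j^i\|_{\alpha-1\to\alpha-1},\qquad\max_{l\in S\setminus\{i\}}\|\tilde A_{lS^c}\mathsf W^i\|_{\alpha\to\alpha},\qquad n^{-1/2}\|\tilde A_{S^ci}^\top(\Pi V^S)_{S^c}\|\tag{21}$$
are at most $n^{-0.44}$. With the same probability, for given $\mathcal F$-measurable weights $\epsilon_j\in[0,1]$,
$$\Big(\sum_j\epsilon_j^2\|\mathsf Y_j^i\|_{\alpha-1\to\alpha-1}^2\Big)^{1/2}\le\Lambda^C\|\epsilon\|/\sqrt n+n^{-0.44}.\tag{22}$$
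Lemma 4.5(i) and (17) transfer these bounds to the true law. They survive a union bound over $S$, the prescriptions and the grids.

By (14) and (21), $\phi=\tilde A_{S^cS}w+O(n^{-0.4})$. Put $Y=\sum_i\mathsf Y^iw_i$. Lemma 4.2(b) gives
$$\|F(U^S+Y)-V^S-DY\|\le\Lambda^C\|Y\|\max_j\|Y_j\|_{\alpha-1}\le n^{-0.4}.$$
By Proposition 4.3(1), $V_{S^c}=V^S+\sum_i\mathsf W^iw_i+O(n^{-0.35})$. Insert this in $U_i=(MV)_i$, and use (4) and the second bound in (21). This gives (18).

For (19), let $W=J'M_{S^ci}w$ and $Y=M'W+M_{S^ci}w$, so that $W=D'Y$. In the unprimed linear equation, $W$ has residual $(D'-D)Y+D(M'-M)W$. The $j$-th coordinate of this residual has norm at most $\Lambda^C\epsilon_j\|Y_j\|_{\alpha-1}$. Here $\epsilon_j=1$ if $j$ changed type, and otherwise
$$\epsilon_j=\min\big(1,\|U_j^S-(U_j^S)'\|+|\omega-\omega'|\big).$$
By (13) and (15), $\|\epsilon\|^2\le\Lambda^Cf_\ell n$. Now apply (22) at the primed stage, and then Proposition 4.3(1).

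Finally, (20) holds at stage $0$ by Proposition 4.3(1) and (2). It follows at later stages by summing (19). ∎

### 4.6. Proof of Proposition 4.4

Call a noise of Step 3 *small* if $|\zeta|\le L^{5/4}$. Call the noise added to $H_\ell\mathrm{dev}_i^\ell$ *small* if $|\zeta|\le2^{-\ell-4}H_\ell$. A non-absent site is *deviant* at stage $\ell$ if
$$\mathrm{dev}_i^\ell>1-3\cdot2^{-\ell-2}$$
although its preceding noises, if any, are small. These are its Step 3 noises when $\ell=0$, and its latest flag noise when $\ell\ge1$.

We claim that for $|S|\le k$, on the good events,
$$\mathbb P(\text{stage $\ell$ is reached and all sites of $S$ are deviant})\le q_\ell^{|S|},\tag{23}$$
where $q_0=e^{-L^{2.4}}$ and $q_\ell=e^{-\sqrt{H_\ell}}$ for $\ell\ge1$.

We use the following consequence of Lemma 4.5(ii). For each $i$ in a set $S_1\subset S$, take a conditionally centered linear function of row $i$ with values in $\mathcal H^\alpha$. Suppose its coefficients are $\mathcal F$-measurable, with norm at most $\sigma_i\sqrt n$. For $x\ge2$, Gaussian concentration gives
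$$\mathbb Q^{\rm flag}(\text{each has norm at least }x\sigma_i)\le e^{-|S_1|x^2/8}.\tag{24}$$

**Stage 0.** By Proposition 4.3(4), (5) and (15),
$$\|\Pi V^S-V^\circ\|+\|e^\top V^S\|+\|g^\top\Pi V^S\|\le Csb\sqrt{n/L}.$$
Since $\Phi V^\circ=0$, it follows that $\|\mathfrak r_i\|\le C(1+X_i/L)h/\sqrt L$.

Write $\xi_i=\xi_i^\circ+\xi_i^1$, where $\xi_i^\circ=\sum_{j\notin S}K_{ij}V_j^\circ$. We compute conditional means from (16), using (6) and the Cauchy–Schwarz inequality. The sites of $\mathcal P_2\setminus P_2^\circ$ contribute at most $d_i\eta^{0.65}$, by Lemma 4.2(d). Up to errors $O((1+d_i)h/\sqrt L)$, the mean of $\xi_i^\circ$ is $d_ih\cos t$, and the mean of $\xi_i^1$ is $0$.

The scales $\sigma_i$ of $\xi_i^\circ$ and $\xi_i^1$ are $Ch/L$ and $Ch/L^{3/2}$. Suppose that their centered parts have norms at most $Lh$ and $hL^{-1/4}$ respectively, throughout $\Omega_0$. For $i\notin P$, we get $\xi_i+\mathfrak r_i=U_i^*+o(\varrho_i)$ as $\eta\to0$, because $Lh\ll\eta^{0.55}$. The same holds for $i\in P$ with small noises, because Step 3 ensures that $\xi_i^\circ=U_i^*+O(hL^{-1/4})$.

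By (20) and Lemma 4.2, the term in $V_i$ in (18) is at most

- $Cs\|V_i\|=o(\varrho_i)$ for quiet and locked sites;
- $0.996\|U_i\|$ for bulk sites;
- $2H_0^{0.9}$ for pinned sites.

In each case, $i$ is not deviant. So a deviant site requires a fluctuation of at least $L^{5/4}/C$ times its scale. Since $|\Omega_0|\le e^{C\Theta^2L^2}$, (24) and a union bound prove (23) for $\ell=0$.

**Stage $\ell\ge1$.** Write $H=H_\ell$ and $f=f_\ell$. For a site $i\in S$, consider two possibilities.

- **(I)** For some $\omega$, the variable $\xi_i'$, centered given the information of stage $\ell-1$, has norm at least $\sqrt H$.
- **(II)** For some $\omega$, the variable $\xi_i-\xi_i'$, centered given the information of stage $\ell$, has norm at least $f^{1/8}$.

Deviant sites have $X_i\le\log H$. In (I), the scale is at most $1$, and (17) at stage $\ell-1$ gives $\mathsf D\le|S|H^{1/10}$. In (II), the scale is $H^C\sqrt f$. The exponent in (24) is then at least $H^{-C}f^{-3/4}$ per site, while $\mathsf D\le|S|H^Cf^{-1/2}$.

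If every site of $S$ satisfies (I) or (II), then at least half of them satisfy the same one. By Lemma 4.5(i) and (24), this has probability at most $q_\ell^{|S|}$, including the unions over frequencies and prescriptions.

It remains to show that a site satisfying neither (I) nor (II) is not deviant. By (16), the earlier linear observations contribute at most $f_{\ell-1}^{-2}=H^{1/10}$ to the mean of $\xi_i'$. They contribute at most $H^C\sqrt f$ to the mean of $\xi_i-\xi_i'$. Also $\|\mathfrak r_i-\mathfrak r_i'\|\le H^C\sqrt f$. There are three cases.

*The type of $i$ is unchanged.* Subtracting the two versions of (18) and using (19) gives
$$U_i-U_i'=(\Xi_i+\chi_i-\kappa)\bar D(U_i-U_i')+O(H^Cf^{1/8}),$$
where $\bar D$ is an averaged derivative of $F_i$. This is the Schur complement at $i$ of an admissible linear system, so Proposition 4.3(1) gives $\|U_i-U_i'\|\le H^Cf^{1/8}$. The site was not flagged and its noise was small, hence $\mathrm{dev}_i^{\ell-1}\le1-7\cdot2^{-\ell-3}$. Therefore $i$ is not deviant.

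*The site $i$ has just become quiet.* Here $\|U_i'\|\le2h$. By (18)–(20), $U_i=U_i'+O(sb)$, so $\|U_i\|=O(h)=o(\varrho_i)$.

*The site $i$ belongs to $E_\ell$.* By Lemma 4.2(d) and (e), the increment of $(\Pi V^S)_j$ on $\Gamma_\ell\setminus S$ is $b\cos t\,\mathbf 1_{\{y_j\le0\}}+O(c_1b)$. By (12) and (16), the control contributes $H(\cos t+O(c_1))$ to the mean of $\xi_i-\xi_i'$. By (20) and Lemma 4.2(f), $\|\Xi_iV_i\|\le\eta^{-C}H^{0.9}$. Thus $U_i=H(\cos t+O(c_1))$, and $i$ is not deviant because $c_1\ll c_0$.

This proves (23).

**Counting.** Apply (23) with $|S|=k$, and Markov's inequality to the number of deviant $k$-sets. With $p=f_{\ell+1}^{10}/4$, the probability of having more than $pn$ deviant sites is at most $(2q_\ell/p)^k\le2^{-k}$.

A site of $E_{\ell+1}$ that is not deviant falls in one of two classes. Either its current or preceding noise is not small, or $X_i>(\log H_\ell)^{0.9}$. The corresponding Gaussian tail probabilities are smaller than $f_{\ell+1}^{11}$. By Chernoff's bound and (A2), $|E_{\ell+1}|\le f_{\ell+1}^{10}n$ w.o.p. Hence stage $\ell_*$ is reached.

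At this stage no site is absent, by (A2), and all the latest flag noises are small. By (23) for singletons, w.o.p. no site is deviant. The solution is $\Lambda_{\ell_*}^C\sqrt n$-Lipschitz in $\omega$, by Proposition 4.3(3). The bound therefore extends from the grid $\Omega_{\ell_*}$ to all of $\Omega$. ∎

### 4.7. End of proof

Let $V=V(\omega)$ be the solution at stage $\ell_*$. It is continuous in $\omega$. By Proposition 4.4 and Lemma 4.2(a),
$$V_i=X_i\mathcal I\mathcal N(u_i),\qquad u=(A-\kappa)V-\lambda(\omega)\cos t\;\mathbf 1_{P_2^\circ}$$
for a scalar $\lambda(\omega)$. Put $\mathcal W(\omega)=\langle v^\top(A-\kappa)v\rangle$. Since $v_i$ is a function of $u_i$, we have $\langle v_i\dot u_i\rangle=0$. Summing over $i$ gives
$$\mathcal W(\omega)/\omega+\lambda(\omega)\sum_{j\in P_2^\circ}\langle v_j\sin t\rangle=0.$$
By Proposition 4.3(4) and (13), $\|V-V^\circ\|\le Csb\sqrt{n/L}$. Hence the last sum is positive, and $\min_t\|v(t)\|\ge\omega sb\sqrt n/2$. It suffices to find a zero of $\mathcal W$.

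Put $\mathcal W_0=\kappa s^2n\omega^2b^2$, so that $\kappa\langle\|v\|^2\rangle=\mathcal W_0(1+O(L^{-1/2}))$. By (4),
$$v^\top Av=\sqrt{\varepsilon/2}\;v^\top Gv+\varepsilon(e^\top v)(g^\top\Pi v)+(g^\top e)(e^\top v)^2.$$
The last two terms are $O(\mathcal W_0/L)$, because $\varepsilon\le\kappa$ and w.o.p. $|g^\top e|\le8\kappa$.

Let $\bar V$ solve the level $0$ system with $\Pi K\Pi$ in place of $A$, and put $\bar v=\omega\partial_t\bar V$. Proposition 4.3(3) and (13) give $\|V-\bar V\|\le\eta^{10}\sqrt n$. We may therefore replace $v$ by $\bar v$ in the first term, at a cost $O(\mathcal W_0/L)$.

The vector $\bar v$ depends on $G$ only through the readings $y_j$ of Step 1. Condition on these readings, on $K$, and on the noises of Steps 2 and 3. Then $\langle\bar v^\top G\bar v\rangle$ is Gaussian, with variance $O(n)$ and mean
$$\frac{2\beta}{n+\beta^2|R|}\Big\langle\sum_{i\in R}\bar v_i\sum_{j\in\mathcal P_1}y_j\bar v_j\Big\rangle.$$
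The first sum is $n\omega b_R(\omega)(\cos t+O(c_1))$, by Lemma 4.2(d). The second is w.o.p. $\sqrt{2/\pi}\,s^2n\omega b(\cos t+O(L^{-1/2}))$. By the choice of $\beta$, w.o.p. at both ends of $\Omega$,
$$\frac{\mathcal W(\omega)}{\mathcal W_0}=\frac{b_R(\omega)}{b_R(\omega_0)}-1+O(c_1).$$
From $\omega_0$ to the two ends of $\Omega$, the bounded numbers $\eta^{-0.34}\Delta_i$, $i\in R$, shift by $\pm1+o(1)$. Since $\Psi$ is strictly decreasing, $\mathcal W$ has opposite signs at the two ends when $c_1$ is small. So $\mathcal W$ vanishes somewhere in $\Omega$. ∎

## 5. Remaining proofs of Section 3

We prove Theorem 2. Here $A^{(N)}$ denotes an unconditioned $N\times N$ principal block of $A_n$. By (A1), $\rho<0$ and $\kappa\ge5\varepsilon$.

### 5.1. A determinant estimate

Put $h_j(\lambda)=\mathbb E(\lambda+\sqrt{|\rho|/n}\,Z)^j$ and $\psi_j=h_j\sqrt{n^j/j!}$. Akemann, Phillips and Sommers [16, Eq. (22)] show that
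$$\mathbb E\det(\lambda-A^{(N)})^2=\frac{N!}{n^N}\sum_{j=0}^N(1+\rho+\dots+\rho^{N-j})\,\psi_j^2.\tag{25}$$
They state the identity for $\rho\ge0$, in terms of Hermite polynomials. It extends to $\rho<0$ because both sides are polynomials in $\rho$. The Hermite recursion reads
$$\psi_{j+1}=\lambda\sqrt{\tfrac n{j+1}}\;\psi_j+|\rho|\sqrt{\tfrac j{j+1}}\;\psi_{j-1}.$$
For $\lambda>0$ and $j\le n$, it gives $\psi_j\le e^{2\lambda n}$.

For $\lambda=\kappa$ we have $\kappa+|\rho|\ge1$. The recursion then shows that $\sqrt j\min(\psi_j,\psi_{j-1})$ is nondecreasing for $j\le n$, and that $\psi_{j+1}\ge\kappa\psi_j$ for $j<n$. So $\psi_j\le\sqrt n\,\psi_N/\kappa$ for $j\le N$, and
$$\mathbb E\det(\kappa-A^{(N)})^2\le n^3h_N(\kappa)^2.\tag{26}$$

### 5.2. Existence of a saturated equilibrium

Consider the homotopy $z=a(\mathbf 1+A_nz_+/\kappa)$, $a\in[0,1]$. By degree theory, (3) has a solution unless $A_nz_+=\lambda z$ for some $z\ne0$ and $\lambda\ge\kappa$.

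Such a pair gives a real eigenvalue of a principal block, whose eigenvector satisfies $n$ sign conditions. The law of $A_n$ is invariant under conjugation by diagonal sign matrices, so these conditions have probability $2^{1-n}$. The expected number of such pairs, up to scaling, is thus at most twice the maximum over $N$ of the expected number of real eigenvalues of $A^{(N)}$ in $[\kappa,\infty)$.

By the Kac–Rice formula [17], the real eigenvalues have intensity
$$\tfrac12|\mathbb S^{N-1}|\Big(\frac n{2\pi}\Big)^{N/2}\varepsilon^{-1/2}e^{-n\lambda^2/2\varepsilon}\;\mathbb E|\det(\lambda-A^{(N-1)})|\le n^Ce^{-n\lambda^2/2\varepsilon+2\lambda n}.$$
The inequality follows from (25) and Stirling's formula. Since $\kappa\ge5\varepsilon$, the integral over $[\kappa,\infty)$ is exponentially small. This proves statement 1.

### 5.3. The matrix seen from an equilibrium

Almost surely, no solution of (3) has a zero coordinate. For $z$ with $N$ positive coordinates, indexed by $I$, put $y=z_+/\kappa$ and $q=\|y\|/\sqrt n$. Equation (3) reads $A_ny=z-\mathbf 1$. It implies $\mathbf 1\le(\kappa-A_n)y$, so w.o.p. every solution has $q\ge1/4$.

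Let $p_z$ be the density of $A_ny$ at $z-\mathbf 1$, and let $\mathcal B_z$ be events. By the Kac–Rice formula, the expected number of solutions with $q\ge1/4$ at which $\mathcal B_z$ occurs is
$$\int_{q\ge1/4}p_z\,\kappa^{-N}\,\mathbb E\big[|\det(\kappa-(A_n)_{II})|\,\mathbf 1_{\mathcal B_z}\,\big|\,A_ny=z-\mathbf 1\big]\,dz.\tag{27}$$

Let $\delta\in(0,2]$ solve $\kappa=\delta+\rho N/(n\delta)$, and put $\nu=N/(n\delta)$. On each orthant we change variables to $\tilde z=z-\rho\nu y$. Then $\tilde z_+=\delta y$ and $dz=(\kappa/\delta)^Nd\tilde z$.

*The density.* The vector $A_ny$ has covariance $q^2(1+\rho yy^\top/\|y\|^2)$. Let $\varphi_q$ be the density of the Gaussian law $N(\mathbf 1,q^2I_n)$, and put $\nu_1=y^\top(z-\mathbf 1)/\|y\|^2$. Completing the square gives
$$p_z=\varepsilon^{-1/2}\varphi_q(\tilde z)\exp\Big(\frac{n\rho}{2\varepsilon}(\nu_1-\varepsilon\nu)^2-\frac{n\rho\nu^2}2\Big)\le\varepsilon^{-1/2}\varphi_q(\tilde z)\,e^{-n\rho\nu^2/2}.$$

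*The determinant.* It is a quadratic polynomial in the Gaussian vector $w=(\kappa-(A_n)_{II})y_I/\|y\|$, with coefficients independent of $w$, and it vanishes at $w=0$. The covariance of $w$ is at least $\varepsilon/n$. Expanding in Hermite polynomials and using (26), its conditional $L^2$ norm is at most $n^Ch_N(\kappa)\|w\|$ when $\|w\|\le4$.

Under the conditioning, $\|w\|\le1/q$. Moreover, the inequality $|x|^N\le\delta^Ne^{N(|x|/\delta-1)}$ gives $h_N(\kappa)\le2\delta^Ne^{n\rho\nu^2/2}$. By the Cauchy–Schwarz inequality, (27) is therefore at most
$$n^C\int_{q\ge1/4}q^{-1}\varphi_q(\tilde z)\;\mathbb P(\mathcal B_z\mid A_ny=z-\mathbf 1)^{1/2}\,d\tilde z.\tag{28}$$

Split the range of $q$ along a geometric grid of ratio $1+1/n$. On the piece with upper end $\bar q$, we have $q^{-1}\varphi_q\le C\bar q^{-1}\varphi_{\bar q}$. Also $\sum\bar q^{-1}\le Cn$.

Put $X=\tilde z_I/q$ and $\theta=1/q$. Outside a set whose $\varphi_{\bar q}$-measure is smaller than any power of $n$, the counting and maximum bounds of (A2) hold on this piece. They imply
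$$\delta^2=\|X\|^2/n=N/n+\theta\,\mathbb E(Z+\theta)_++o(1)\qquad(n\to\infty).$$
Hence $\kappa\delta=\delta^2+\rho N/n\ge\theta/\sqrt{2\pi}-o(1)$, which gives $\theta\le6\kappa$. So (A2) holds, and the conditional law of $(A_n)_{II}$ is that of (A3).

Let $\mathcal B_z$ be the event that the conclusion of Theorem 1 fails for $X$ and $(A_n)_{II}$. Then (28) is smaller than any power of $n$. Thus w.o.p. this conclusion holds at every saturated equilibrium.

### 5.4. End of proof of Theorem 2

We have $x_I^\star=(\kappa q/\delta)X$. Given a solution of (2), define
$$x_i^{\rm per}(\tau)=x_i^\star\big(1+\mathcal N(u_i)(\omega q\tau/\delta)\big)\quad(i\in I),\qquad x_i^{\rm per}=0\quad(i\notin I).$$
This function solves (1) and has time average $x^\star$. Its distance to $x^\star$ is $(\kappa q/\delta)\|v\|\ge\kappa c'\sqrt n/8$. This proves statement 2.

Let $\tau_0$ be the period, and consider the time-$\tau_0$ map of (1) near its fixed point $x^{\rm per}(0)$ in $\mathbb R^n$. Its derivative preserves $\mathbb R^I$. On the quotient $\mathbb R^{I^c}$ it is diagonal with entries $e^{\tau_0z_i}<1$, because the mean growth rate of a species $i\notin I$ along the orbit is $z_i<0$.

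The stable subspace therefore projects onto $\mathbb R^{I^c}$. Hence the local strong stable manifold projects onto a neighborhood of $0$ in $\mathbb R^{I^c}$, and it contains points all of whose coordinates are positive. This proves statement 3. ∎

## Appendix A. Proof of Lemma 4.1

We first prove the matrix bounds with $K$ in place of $A$.

**The bulk.** Split $B$ according to whether $X_i\le L^{1/4}$. The two diagonal blocks of $Q$ have norm $O(L^{1/4})$. By Chevet's inequality, the off-diagonal block has norm at most $\sqrt{0.99L\bar X}+O(L^{1/8})$. So w.o.p. $\|Q\|^2\le0.993L\bar X$.

Since $\mathcal R=X^{1/2}(\mathrm im\omega-Q_{B'B'})^{-1}X^{1/2}$, we get $\|\mathcal R\|\le C\sqrt L$. Hölder's inequality for Schatten norms gives
$$\|\mathcal R\|_{\rm HS}\le C\omega^{-1}\Big(\sum_iX_i^2\Big)^{1/2}\le C\sqrt{n/L}.$$
When $\mathcal Z=\emptyset$, the odd powers of $Q$ do not contribute to $\operatorname{tr}\mathcal R$. By concentration, $n^{-1}\operatorname{tr}\mathcal R=\hat\chi(m)+O(n^{-1/3})$. Removing $\mathcal Z$ is a perturbation of rank $O(|\mathcal Z|)$, so it changes this quantity by $O(\sqrt L\,\eta^{1.1})$.

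Fix $\mathcal Z$. The block $K_{B'T'}$ is independent of $K_{B'B'}$ and of $P^\circ$. Let $I$ be $T'$ or $P'$, and put $p=|I|/n$. The Hanson–Wright inequality and a net argument give, with probability at least $1-Ce^{-pn}$,
$$\|K_{IB'}\mathcal RK_{B'I}+n^{-1}\operatorname{tr}\mathcal R\|\le C\big(\sqrt{p/L}+p\sqrt L\big),\qquad\|\mathcal RK_{B'I}\|\le C\big(L^{-1/2}+\sqrt{pL}\big).$$
With the same probability, $\|K_{T'T'}\|\le C\sqrt{|T'|/n}\le C\eta^{0.49}$.

**The selected block.** Given the readings of Steps 1 and 2, the matrix $K$ is Gaussian with reduced covariance and with mean
$$\frac{yd^\top-dy^\top}{sn\,(1+\|d\|^2/s^2n)},$$
where $y$ is the vector of readings of Step 2. By (6), and since w.o.p. $\|y_{\mathcal Z}\|\le s\sqrt n$ for all $\mathcal Z$, we have $y_{P'}=(2\mu/s)\mathbf 1_{P_2^\circ}+O(s\sqrt n)$. Also $d=\mathbf 1_{P_1^\circ}+O(\eta^{0.07}s\sqrt n)$.

On $P'\times P'$ the mean is therefore $K^\circ+O(s)$. The centered part has norm $O(s)$ with probability at least $1-e^{-s^2n}$. Taking $\mathcal Z=\emptyset$, the readings of Step 3 differ from their nominal values by a vector of norm $O(s\sqrt{Ln})$. Hence $|P^\circ\setminus P|\le Cs^2n/L$.

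**Passing to $A$.** The matrix $\Pi K\Pi-K$ has rank two, with range and co-range spanned by $e$ and $Ke$. For each of these vectors $a$, we have $\|X^{1/2}a_B\|\le C$. This gives the bounds on $X^{1/2}A_{BB}X^{1/2}$ and on $\mathcal R$.

Up to an error $O(\|e_{T'}\|)$, the vector $a_{B'}$ is independent of $K_{T'B'}$. Consequently
$$\|a_{T'}\|+\|K_{T'B'}\mathcal Ra_{B'}\|+\|K_{T'B'}\mathcal R^\top a_{B'}\|\le\eta^{0.48}.$$
By Woodbury's identity, the Schur complement changes by $O(L^C\eta^{0.96})$, and $\mathcal RK_{B'T'}$ changes by $O(L^C\eta^{0.48})$. The remaining perturbation $A-\Pi K\Pi=O(\sqrt\varepsilon)$ is negligible.

**Uniformity.** The estimates that depend on $\mathcal Z$ fail with probability $O(e^{-s^2n})$, while there are only $\exp(\eta^{1.1+o(1)}n)$ sets $\mathcal Z$. A polynomial net handles the values $m\omega\le n$. Beyond that range, $\mathcal R$ and $\hat\chi(m)$ are negligible. ∎

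## Appendix B. Proof of Lemma 4.2

**Clipping.** Fix a smooth $1$-Lipschitz map $\vartheta:\mathbb C\to\mathbb C$ that is the identity on the unit disc, is bounded by $2$, and has bounded second derivatives. Define
$$\widehat{\mathrm{cl}_\varrho U}(m)=\varrho m^{-\alpha}\,\vartheta\big(m^\alpha\hat U(m)/\varrho\big).$$
This map is the identity when $\|U\|\le\varrho$. Its range is relatively compact in $\mathcal H^{\alpha-1}$, and is bounded by $C\varrho$ both there and in $C^2$. Its derivative has norm at most $1$ on every $\mathcal H^\sigma$, and is $C/\varrho$-Lipschitz with respect to $\|U\|_\alpha$.

For bulk sites, set
$$F_i(U)=X_i\mathcal I\big[\mathrm{cl}_1U+(\mathcal N-\mathrm{id})(\mathrm{cl}_{\varrho_i}U)\big].$$
Properties (a)–(c) follow, because periodic Sobolev spaces of order $\sigma\ge1$ are algebras and $\mathcal I$ gains one derivative.

For the other types, we first replace $U$ by $U_i^*+\mathrm{cl}_{\varrho_i}(U-U_i^*)$ and then solve the equation in (a) exactly. Below, $U$ denotes the clipped field.

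**Quiet and locked sites.** The equation for $u=U-\chi V$ is $u=U+\lambda\mathcal N(u)$. Here $\lambda$ is the multiplier with real symbol $\lambda_m=X_i/\mathcal L(m\omega)$, and $\lambda_m\le0.51$ for $m\ge2$.

Put $\psi=\hat u(1)$, and let $U^\perp$ be the part of $U$ in the modes $m\ge2$. The analytic implicit function theorem solves the equations for these modes, in every $\mathcal H^\sigma$ with $1\le\sigma\le\alpha-1$. What remains is
$$\hat U(1)=\gamma(|\psi|^2)\psi+\mathsf e(\psi,U^\perp),\qquad|\mathsf e|+|\partial_\psi\mathsf e|\le C\|U^\perp\|_1.\tag{29}$$
The form of the first term, with $\gamma$ real, follows from invariance under translation and reversal of time.

When $U^\perp=0$, we have $\hat u(2)=\lambda_2\psi^2/(4(1-\lambda_2))+O(|\psi|^4)$. Substituting this in the first mode gives
$$\gamma(x)=\Delta_i+\frac{\lambda_1(1-2\lambda_2)}{8(1-\lambda_2)}\,x+O(x^2).$$
For locked sites, the coefficient of $x$ is $1/12+O(1/L)$. We now invert $z=\gamma(|\psi|^2)\psi$.

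- For a quiet site, $|\Delta_i|\ge\eta^{0.34}/2$ and $|z|\le C\eta^{0.55}$. The inverse near $0$ satisfies $|\psi|\le C\eta^{0.21}$, and its derivative is $O(\eta^{-0.34})$.
- For a locked site, take the small solution with $\gamma>0$, so that $\psi$ has the phase of $z$. The tangential derivative of the inverse is $|\psi|/|z|$. The radial derivative is no larger, and is also $O(|\psi|^{-2})$. On $R$ we have $|\psi|=\eta^{0.17}\Psi(\eta^{-0.34}\Delta_i)(1+O(c_1))$. On $P$ we have $|\psi|=\sqrt{12}\,\eta^{0.02}(1+O(1/L))$.

In both cases, the derivative of the inverse times $|\partial_\psi\mathsf e|$ tends to $0$ with $\eta$. So (29) is solved by contraction, with the same derivative bounds up to a constant. Since $V=X_i\mathcal I\mathcal N(u)$, this proves (d) and the first three bounds of (e). Differentiating once more gives (b).

On $P_1$, the phase of $\psi$ is $O(c_1)$. A tangential variation therefore changes $V$ along $\cos t$, up to a relative error $O(c_1)$. All other contributions to $D$ are $O(\sqrt L\,\eta^{-0.04})\le c_1/\mu$. This completes the proof of (e).

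**Pinned sites.** Write $H=H_\ell$ and $\nu=\kappa X_i/\omega$. Then $X_ie^{C\nu}\le H^{o(1)}$. For $p=1+\mathcal N(u)$, the equation in (a) is $\dot p=p\,(\dot U-\nu(p-1))$. It has the periodic solution
$$p(t)=e^{U(t)}\Big/\int_0^\infty\nu e^{-\nu x}e^{U(t-x)}\,dx,\tag{30}$$
and integrating $\dot p/p$ shows that $\langle p\rangle=1$. We set $F_i=X_i\mathcal I(p-1)$.

We have $\|U-H\cos t\|_{C^2}\le Cc_0H$. So $U$ has a unique maximum point $t_0$, and
$$U(t_0)-U(t)\asymp H|t-t_0|^2,\qquad|\dot U(t)|\le CH|t-t_0|.$$
The denominator in (30) is within a factor $e^{2\pi\nu}$ of $\langle e^U\rangle$. Therefore
$$p(t)\le H^{1/2+o(1)}e^{-H|t-t_0|^2/C}.$$
Using the differential equation, we get $\|p\|_{L^2}\le H^{1/4+o(1)}$ and $\|\ddot p\|_{L^2}\le H^{5/4+o(1)}$. Interpolation gives $\|F_i\|_{9/4}\le H^{7/8+o(1)}$.

The derivative of (30) in a direction $\phi$ is
$$p(t)\int\big(\phi(t)-\phi(t')\big)\,q_t(t')\,dt',$$
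where $q_t$ is a probability density bounded by $H^{o(1)}p$. It is pointwise at most $H^{o(1)}\|\dot\phi\|_\infty(|t-t_0|+H^{-1/2})\,p(t)$. Its $L^2$ norm is thus at most $H^{-1/4+o(1)}\|\phi\|_2$. This proves (f).

Finally, divide the numerator and the denominator of (30) by $e^{U(t_0)}$. Both then have Sobolev norm of order $\alpha-1$ at most $H^C$, and the denominator is at least $1/H$. The algebra property gives (b). ∎
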